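# The Minimum Number of Fourier Measurements for Block Sparse Signals: A Squared-Logarithm Law

Claude

*Autonomous unpublished manuscript*

**Abstract—** Consider signals of length $N=qd$ that occupy $s\ge2$ out of $q$ contiguous blocks of size $d$. We ask how many Fourier measurements are needed to keep the noise amplification on these signals at most $\kappa\ge 2$. We prove that every choice of frequencies needs at least a constant times $sd\,(1+\log(q/s)/\log^2\kappa)$ measurements. If $d\ge\log\kappa\ge Cs^7$, this bound is attained within a factor $O(\log^4 s)$ by frequencies that may lie off the DFT grid. For fixed $s$ it is the exact order for all $\kappa\ge2$ and $d\ge\log\kappa$, on or off the grid. For fixed $s$ and long blocks, the best noise amplification at any fixed multiple $\rho>1$ of $sd$ measurements, with off-grid frequencies allowed, is $\exp(\Theta(\sqrt{\log q}))$. Conventional multicoset patterns lose a power of $q$.

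## I. Introduction

Block structure removes the logarithmic overhead of compressive sensing. A Gaussian matrix has the block restricted isometry property (RIP) with $O(sd+s\log(eq/s))$ rows [2], [3], and for long blocks this is proportional to the number $sd$ of unknowns.

Pan and Gao [1] asked for the corresponding minimum when the measurements are Fourier samples. Adapting the method of [4], they stated a sufficient number of order $sd\log q\log(sd\log q)\log^2s$. A sufficient number does not locate the minimum, and it does not tell us whether $O(sd)$ Fourier measurements can be stable.

Two other lines of work come closest to this question. First, multicoset sampling [5], [6] reduces the block problem to ordinary sparsity. With the scalar RIP bounds of [7], [8], it gives bounded noise amplification from $O(sd\log^2s\log q)$ samples. With $O(sd)$ samples, consecutive cosets give Vandermonde systems whose amplification is of order $q^{s-1}$ for fixed $s$ [10]. Second, there are universal sampling sets of nearly minimal density [9], but their stability constants depend on the spectrum.

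In this paper we show that the number of measurements $M$ and the noise amplification $\kappa$ are linked by

$$
M\approx sd\Big(1+\frac{\log(q/s)}{\log^2\kappa}\Big).\tag{1}
$$

Theorem 1 proves the lower bound for all $2\le s\le q$, all $d$ and all $\kappa\geq 2$. In particular, no Fourier pattern removes the logarithmic overhead from the block RIP. Theorem 3 matches the bound within $O(\log^4s)$ when $d\ge\log\kappa\ge Cs^7$, using off-grid frequencies. Theorem 4 moves them to the DFT grid at the cost of a factor $s$, if also $\kappa\le q$. Theorem 2 shows that, for long blocks, $(1+\varepsilon)sd$ off-grid measurements already give $\kappa\le\exp(C_{s,\varepsilon}\sqrt{\log q})$. To our knowledge, no guarantee subpolynomial in $q$ was known for $O(sd)$ Fourier measurements.

The square in (1) has a simple source. The transform of one block can be confined, up to an error $1/\kappa$, to a fraction $O(\log\kappa/d)$ of the samples. Each of these samples carries $O(\log\kappa)$ bits, and together they must identify the support. The main work is to show that one pattern extracts this much information for all supports at once.

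## II. Review and Problem Formulation

Logarithms are natural, $c$ and $C$ denote positive absolute constants, and $\mathbf e(u)=e^{2\pi iu}$. Block $j$ consists of the indices $jd,\dots,jd+d-1$. A vector $x\in\mathbb C^N$ is *$s$-block sparse* if at most $s$ of its blocks are nonzero. We identify $x$ with the $d$-periodic function

$$
f(t)=\sum_l x_l\,\mathbf e(lt/d)=\sum_j\mathbf e(jt)p_j(t),\qquad p_j(t)=\sum_{r=0}^{d-1}x_{jd+r}\,\mathbf e(rt/d),
$$

and write $\|f\|^2=\|x\|_2^2=\frac1d\int_0^d|f|^2$. For finite $S\subset\mathbb Z$, let $V_S$ be the space of such functions that use only blocks $j\in S$. On $V_S$ we have $\|f\|_\infty\le\sqrt{|S|d}\,\|f\|$.

*Definition 1:* A *Fourier measurement matrix* is a map $\Psi f=M^{-1/2}(f(t_i))_{i\le M}$ with $t_i\in\mathbb R/d\mathbb Z$, repetitions allowed. Its columns have unit norm. It consists of *DFT rows* if all $t_i\in q^{-1}\mathbb Z$.

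*Definition 2:* The *noise amplification* $\kappa_s(\Psi)$ is the supremum of $\|f\|/\|\Psi f\|_2$ over nonzero $s$-block sparse $f$. We write $M^*(s,d,q;\kappa)$ for the least $M$ that allows $\kappa_s(\Psi)\le\kappa$, and $M^*_{\rm DFT}$ for the same minimum over DFT rows.

*Remark 1:* Under noise of norm at most $\epsilon$, least squares over $s$-block sparse signals has error at most $2\kappa_{2s}\epsilon$. No decoder guarantees less than $\kappa_{2s}\epsilon$, since it cannot distinguish two signals whose measurements are $2\epsilon$ apart. Our results therefore describe stable recovery once $s$ is replaced by $2s$.

Every $f\in V_S$ can also be written as $\sum_{r=0}^{d-1}\mathbf e(rt/d)G_r(t)$, where $G_r(t)=\sum_{j\in S}x_{jd+r}\mathbf e(jt)$. Parseval's identity gives

$$
\frac1d\sum_{n=0}^{d-1}|f(n+u)|^2=\sum_r|G_r(u)|^2.\tag{2}
$$

By [7] or [8, Thm. 2.3], some $O(s\log^2s\log q)$ rows $u_a$ of the $q\times q$ DFT have RIP constant at most $1/2$ on $s$-sparse vectors. By (2), the multicoset pattern $\{n+u_a\}$ then gives the known bound

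$$
M^*_{\rm DFT}(s,d,q;2)\le Csd\log^2s\log q.\tag{3}
$$

We also use two classical facts.

*Fact 1 (Turán–Nazarov [11]):* Let $g(u)=\sum_aP_a(u)\mathbf e(\lambda_au)$, with real $\lambda_a$ and polynomials $P_a$ such that $\sum_a(1+\deg P_a)\le R$. If $E$ is a subset of positive measure of an interval $U$, then

$$
\sup_U|g|\le(C_0|U|/|E|)^{R}\sup_E|g|,
$$

where $C_0\ge1$ is absolute. The theorem in [11] has constant coefficients. Polynomial coefficients follow by letting frequencies coalesce.

*Fact 2 (Auerbach):* Let $\mathcal L$ be a compact set of linear functionals spanning the dual of a finite-dimensional space. Then $\mathcal L$ contains a basis whose dual basis $(g_a)$ satisfies $|\ell(g_a)|\le1$ for all $\ell\in\mathcal L$. To see this, maximize the modulus of the determinant and apply Cramer's rule.

## III. Lower Bounds for Fourier Measurements

*Lemma 1:* For any $t_1,\dots,t_M$ and any integer $r\ge1$, there are $w\in V_{\{0\}}$ with $\|w\|=1$ and a set $E$ of at most $32rM/d$ indices such that

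$$
\frac1M\sum_i|w(t_i)|^2\le4,\qquad\frac1M\sum_{i\notin E}|w(t_i)|^2\le32\cdot4^{-r}.
$$

*Proof:* If $d\le8r$, take $w=1$ and let $E$ contain every index. Otherwise put $l=\lfloor d/r\rfloor$ and $D(t)=l^{-1}\sum_{a=0}^{l-1}\mathbf e(at/d)$. Then $|D(t)|\ge1/2$ for $|t|\le r/2$, and $|D(t)|\le r/|t|$ for $|t|\le d/2$. Thus $|D|^{2r}$ has integral at least $r4^{-r}$ over a period, and at most $8\cdot16^{-r}$ over $4r\le|t|\le d/2$.

Let $w$ be the normalization of $D^r(\cdot-\tau)$ for a uniformly random $\tau$. Let $E$ index the points within distance $4r$ of $\tau$. The expectations of $|E|$ and of the two sums are at most $8rM/d$, $1$ and $8\cdot4^{-r}$. By Markov's inequality, some $\tau$ keeps all three within four times these values. ■

*Theorem 1:* For all $2\le s\le q$, $d\ge1$ and $\kappa\ge2$,

$$
M^*(s,d,q;\kappa)\ge\max\Big\{sd,\ c\,\frac{sd\log(q/s)}{\log^2\kappa},\ c\,\frac{s\log(q/s)}{\log\kappa}\Big\}.\tag{4}
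$$

*Proof:* We localize the usual packing argument. Injectivity gives $M\ge sd$, which implies (4) when $q\le16s$. Assume $q>16s$ and put $k=\lfloor s/2\rfloor$. There is a family of at least $(q/4k)^{k/2}$ sets $J$ of $k$ blocks whose pairwise intersections have fewer than $k/2$ elements [12, Lemma 10.12].

Apply Lemma 1 with $r=\lceil\log_2(40\kappa)\rceil$, and set

$$
f_J(t)=k^{-1/2}w(t)\sum_{j\in J}\pm\,\mathbf e(jt).
$$

With independent random signs, $\mathbb E|f_J(t)|^2=|w(t)|^2$. By Markov's inequality we can fix signs for which $\Psi f_J$ has norm at most $4$, and its part outside $E$ has norm at most $10\cdot2^{-r}\le1/(4\kappa)$.

For $J\ne J'$, the function $f_J-f_{J'}$ is $s$-block sparse and has norm at least $1$. Hence

$$
\|\Psi(f_J-f_{J'})\|_2\ge1/\kappa.\tag{5}
$$

The restrictions of the vectors $\Psi f_J$ to $E$ are therefore $1/(2\kappa)$-separated points in a ball of radius $4$ in $\mathbb R^{2|E|}$. Comparing volumes gives $(q/4k)^{k/2}\le(1+16\kappa)^{2|E|}$. Since $|E|\le\min\{M,32rM/d\}$, (4) follows. ■

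*Corollary 1:* Let $2\le s\le q$ and $\rho=M/(sd)$.

1. If a multiple of $\Psi$ has block RIP constant at most $1/2$ of order $s$, then $\rho\ge c\log(eq/s)$.
2. Let $\Psi$ consist of distinct DFT rows. If minimizing the group norm $\|x\|_{2,1}=\sum_j\|p_j\|$, as in [1], recovers every $s$-block sparse signal from exact data, then $\rho\log^2(2\rho)\ge c\log(q/s)$.
3. If the pattern is invariant under a shift by an integer $d_0$ dividing $d$, then $\log\max\{2,\kappa_s(\Psi)\}\ge c\log(q/s)/(\rho d_0)$.

*Proof:* 1) The columns have unit norm, so $\kappa_s(\Psi)\le\sqrt3$. Apply (4).

2) Recovery forces $\rho\ge1$. The vector $z=(M/N)\Psi^*\Psi x$ has the same measurements as $x$. Hence every $s$-block sparse $x$ satisfies

$$
\|x\|_{2,1}\le\|z\|_{2,1}\le\sqrt q\,\|z\|_2=\sqrt{M/d}\,\|\Psi x\|_2 .
$$

The group norm of $f_J-f_{J'}$ is at least $\sqrt k$. So (5) holds with $\kappa=2\sqrt\rho$, and the volume argument applies.

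3) Restrict $\Psi$ to $d_0$-periodic functions. This gives a problem with block size $d_0$ and $\rho sd_0$ measurements, to which the last bound in (4) applies. ■

## IV. Stability Guarantees for Fourier Measurements

### A. The sampling pattern

It is enough to construct a pattern for one well-chosen block size.

*Lemma 2:* For positive integers $T,d_0$ and $P=\lceil d/(Td_0)\rceil$,

$$
M^*(s,d,q;\kappa)\le P\cdot M^*\big(s(T+1),d_0,q(T+1);\kappa\big).
$$

The resulting pattern satisfies $M^{-1}\sum_i|p(t_i+v)|^2\le Td_0\|p\|^2$ for all $p\in V_{\{0\}}$ and $v\in\mathbb R$.

*Proof:* For $0\le r<P$, put $f^{(r)}(\tau)=\sum_lx_{lP+r}\mathbf e(l\tau/d_0)$. A block of $x$ contributes at most $Td_0$ consecutive coefficients to $f^{(r)}$, and these meet at most $T+1$ blocks of size $d_0$. Thus $f^{(r)}$ is admissible for the problem on the right.

Replace each point $\tau$ of a pattern for that problem by the points $t=(d/P)(\tau/d_0+k)$, $0\le k<P$. By Parseval's identity, the mean of $|f(t)|^2$ over these points is $\sum_r|f^{(r)}(\tau)|^2$. Averaging over $\tau$ proves the first claim. The second follows from the same identity and the Cauchy–Schwarz inequality. ■

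In Lemmas 3–8 we assume $2\le s\le q$ and $d\ge C_1s^6$, where $C_1$ is a sufficiently large absolute constant. We absorb factors such as $(Cs)^{2s}$ and $(sd)^2$ into $e^d$ without comment. Put

$$
\Delta=e^{-d/s},\qquad\eta_k=e^{-5kd},\qquad L=\lceil4\log s\rceil .
$$

The number of levels $K$ is an integer with $2\le K\le200s^2$.

Call the interval $[n,n+\Delta]$, $n\in\mathbb Z_d$, a *bunch*. Our pattern consists of $m$ independent uniform points in each bunch, so $M=md$. Define

$$
\alpha_n(F)=\max_{0\le u\le\Delta}|F(n+u)|,\qquad I(F,\eta)=\{n\in\mathbb Z_d:\alpha_n(F)>\eta\}.
$$

*Lemma 3:* Let $B\subset\mathbb Z$ have $b$ elements, $1\le b\le2s$.

1. There are nodes $u_1,\dots,u_b\in[0,\Delta]$, the same for all translates of $B$, such that $\|F\|\le e^{3d}\max_{n,a}|F(n+u_a)|$ on $V_B$.
2. If $b\le s$ and $0\ne F\in V_B$, then $|I(F,\eta_L\|F\|)|\ge d/(2b)$.

*Proof:* 1) Apply Fact 2 to evaluations at points of $[0,\Delta]$ on the span of $\{\mathbf e(ju)\}_{j\in B}$. This gives nodes with $\sup_{[0,\Delta]}|G|\le\sum_a|G(u_a)|$ on that span. By Fact 1,

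$$
\|G\|^2\le b\,(C_0/\Delta)^{2b}\sum_a|G(u_a)|^2 .
$$

Summing over the functions $G_r$ in (2) proves the claim, since $b(C_0/\Delta)^b\le e^{3d}$. Translating $B$ only multiplies $F$ by a unimodular function.

2) Let $\|F\|=1$, $I=I(F,\eta_L)$ and $J=|I|$. Suppose $J<y:=d/(2b)$. Take the nodes $u_a$ of $B^+=B\cup(B+1)$, and put

$$
w(t)=\prod_{n\in I}\prod_a\tfrac12\big(\mathbf e(t/d)-\mathbf e((n+u_a)/d)\big).
$$

There are fewer than $d$ factors, so $wF\in V_{B^+}$. Also $|w|\le1$, so part 1 gives $\|wF\|\le e^{3d}\eta_L$.

The right side of (2) is at most $b$. Hence at least half of the energy of $F$ lies at distance at least $1/(4b)$ from the integers. For such a $t$, the $k$-th nearest point of $I$ is at distance at least $k/(4b)$. Since $\Delta\le1/(8b)$, each factor of $w$ belonging to that point has modulus at least $k/(4bd)$. Using $J!/y^J\ge e^{-y}$, we get

$$
|w(t)|\ge\big(J!/(4bd)^J\big)^{2b}\ge(8eb^2)^{-d}.
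$$

So $\|wF\|\ge(8eb^2)^{-d}/\sqrt2>e^{3d}\eta_L$, a contradiction. ■

By part 1, the values $F(n+u_a)$ are coordinates on $V_B$. Let $V_{B,I}$ be the subspace on which they vanish for $n\notin I$. Its dimension is $|B||I|$. The *truncation of $F$ at level $\eta$* is obtained by setting the coordinates with $n\notin I(F,\eta)$ to zero. It satisfies

$$
\tilde F\in V_{B,I(F,\eta)},\qquad\|F-\tilde F\|\le e^{3d}\eta.\tag{6}
$$

### B. Counting misleading samples

The next lemma turns an estimate for one function into an estimate for a whole subspace, and loses only one sample per dimension. It is a sample compression argument in the spirit of [13].

*Lemma 4:* Let $V$ be a subspace of some $V_S$ with $|S|\le s$, and let $\eta,\beta,A>0$. Let $\sigma_i$ be seminorms on $V$, where $\sigma_i$ may depend on $t_i$ but on no other sample. Suppose that for every $i$ and every $g\in V$ with $\|g\|\le e^d$,

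$$
\mathbb P\big(|g(t_i)|\le\eta,\ \sigma_i(g)\ge e^{4d}\eta\big)\le e^{-\beta}/(sd).\tag{7}
$$

Call $i$ *misleading* for $g$ if $|g(t_i)|\le\eta$ and $\sigma_i(g)\ge e^{5d}\eta$. Then, with probability at least $1-e^{-A}$, every such $g$ has at most $\dim V+(A+3M)/\beta$ misleading indices.

*Proof:* Let $D=\dim V$. We may assume $1\le D\le M$. Let $r$ be the least integer exceeding $(A+3M)/\beta$, and suppose some $g$ has at least $D+r$ misleading indices.

Consider the evaluations at these indices divided by $\eta$, together with the coordinates in a fixed orthonormal basis divided by $e^d$. All these functionals have modulus at most $1$ at $g$. Fact 2 selects $D$ of them, with dual basis $g_1,\dots,g_D$. Then $\|g_a\|\le\sqrt D\,e^d$, and $|g_a(t_i)|\le\eta$ at every misleading $i$. Moreover, $g$ is a combination of the $g_a$ with coefficients of modulus at most $1$.

Since $D^{3/2}\le e^d$, at each misleading $i$ the event in (7) occurs for one of the functions $g_a/\sqrt D$. These functions depend only on the selected samples, and at least $r$ misleading indices were not selected.

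There are at most $2^{M+D}2^M\le8^M$ choices of the selection and of $r$ further indices. Fix one choice and condition on the selected samples. By (7) and independence, the probability of this outcome is at most $e^{-\beta r}$. Finally, $8^Me^{-\beta r}\le e^{-A}$. ■

*Lemma 5:* Let $\sigma_i=\alpha_n$, where $n$ is the bunch of $t_i$. If $\eta\ge\eta_K$, then (7) holds with $\beta=d/(4s^2K)$.

*Proof:* Replace each $p_j$ by the first $6sK$ terms of its Taylor series at $n$. On the bunch, the resulting function $g^\circ$ differs from $g$ by at most

$$
\sqrt{sd}\,e^d\,\frac{(2\pi\Delta)^{6sK}}{(6sK)!}\le e^{2d-6Kd}\le\eta .
$$

We may assume $\alpha_n(g)\ge e^{4d}\eta$, so that $\alpha_n(g^\circ)\ge2e^{3d}\eta$. By Fact 1 with $R=6s^2K$, the set where $|g^\circ|\le2\eta$ fills at most a fraction $C_0e^{-3d/R}=C_0e^{-2\beta}$ of the bunch. Our assumptions on $d$ and $K$ give $e^\beta\ge C_0sd$. ■

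### C. Rates arbitrarily close to the minimum

*Lemma 6:* If $m=s+1$ and also $d\ge C_1s^3\sqrt{\log q}$, then $\log\kappa_s(\Psi)\le Cs^2d$ with probability at least $1/2$.

*Proof:* Take $K=200s^2$ and $A=s\log q+2d$. Apply Lemmas 4 and 5 to all spaces $V_{S,I}$ with $|S|=s$ and all thresholds $\eta_k$, $1\le k\le K$. There are at most $q^s2^dK$ cases. With probability at least $1/2$, the number of misleading indices is always at most

$$
s|I|+Cs^5(1+\log q/d)<s|I|+d/(4s).\tag{8}
$$

Suppose that $f\in V_S$ has norm $1$ and $|f(t_i)|\le\eta_K$ for all $i$. The numbers $J_k=|I(f,\eta_k)|$ are nondecreasing, and they lie in $[d/(2s),d]$ for $k\ge L$ by Lemma 3. Since $(1+1/(2s))^{4s^2}>2s$, some $k$ with $L\le k\le K-3$ satisfies

$$
J_{k+3}\le(1+1/(2s))J_k .
$$

Let $\tilde f$ be the truncation of $f$ at level $\eta_{k+3}$. By (6), $\|\tilde f\|\le2$ and $\|f-\tilde f\|_\infty\le\eta_{k+2}/2$. So every sample in the bunches of $I(f,\eta_k)$ is misleading for $\tilde f$ at threshold $\eta_{k+2}$. By (8),

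$$
(s+1)J_k<(s+\tfrac12)J_k+d/(4s),
$$

which contradicts $J_k\ge d/(2s)$. Hence $\kappa_s(\Psi)\le\sqrt M/\eta_K$. ■

*Theorem 2:* Let $2\le s\le q$, $0<\varepsilon\le1$ and $\lambda=C(s/\varepsilon)^8\sqrt{\log q}$. If $d\ge\lambda$, then

$$
M^*(s,d,q;e^\lambda)\le(1+\varepsilon)sd .
$$

*Proof:* Put $T=\lceil8/\varepsilon\rceil$, $s_0=s(T+1)$ and $d_0=\lceil2C_1s_0^6\sqrt{\log q}\rceil$. Lemma 6 applies to the parameters $(s_0,d_0,q(T+1))$ and gives $\log\kappa\le\lambda$. Also $Td_0/d\le\varepsilon/4$. By Lemma 2, the number of measurements is at most

$$
\Big(\frac d{Td_0}+1\Big)(s_0+1)d_0\le(1+\varepsilon/4)^2sd\le(1+\varepsilon)sd.\qquad■
$$

### D. Nearly linear dependence on the block sparsity

Lemma 5 loses powers of $s$ because $g$ may have zeros of high order. We recover this loss by using the additive structure of the support. Supports with many additive relations are few, while supports with few relations allow many blocks to be eliminated at once.

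Put $\delta=\eta_{K+1}$ and $H=\lceil\delta^{-3}\rceil$. Let $S=\{j_1<\dots<j_s\}\subset\{0,\dots,q-1\}$. A *relation* is an integer vector $(\nu_0,\dots,\nu_s)\in[-H,H]^{s+1}$ with

$$
\sum_{a=1}^s\nu_a=0,\qquad\nu_0+\sum_{a=1}^s\nu_aj_a=0 .
$$

The *type* of $S$ is the real span of its relations. It is spanned by at most $s$ of them, so there are at most $(2H+1)^{s(s+1)}\le e^{Cs^2Kd}$ types.

Let $\Phi$ be the space of $\phi\in\mathbb R^s$ with $\sum_{a=1}^s\nu_a\phi_a=0$ for every relation. This is a variant of the space of Freiman homomorphisms [14]. It is a rational subspace, contains the constants, and depends only on the type.

For nonempty $X\subset\{1,\dots,s\}$, put $h(X)=\dim\Phi|_X-1$. Two supports of the same type differ by an element of $\Phi$. Hence, for a fixed type and $a_0\in X$, the vector $(j_a-j_{a_0})_{a\in X}$ is determined by $h(X)$ of its coordinates. Therefore

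$$
(j_a)_{a\in X}\text{ takes at most }(2q)^{h(X)}\text{ values up to translation.}\tag{9}
$$

A *class* is a maximal set of indices on which every $\phi\in\Phi$ is constant. The classes partition $\{1,\dots,s\}$, and each has $h=0$.

For $g=\sum_a\mathbf e(j_at)p_{j_a}(t)$, define $\mathcal D_\phi g=\sum_a\phi_a\mathbf e(j_at)p_{j_a}(t)$. The next lemma says that $\mathcal D_\phi$ behaves like a derivative.

*Lemma 7:* Let $g\in V_S$ with $\|g\|\le e^{2d}/s$. Let $\phi\in\Phi$ be rational, with $|\phi_a|\le s$ whenever $p_{j_a}\ne0$. For $\eta\ge\eta_K$ and $Y\ge2$,

$$
\mathbb P\big(|g(t_i)|\le\eta,\ |\mathcal D_\phi g(t_i)|\ge Y\eta\big)\le8s/Y+\delta/\Delta .
$$

*Proof:* Fix $\theta\in\mathbb R$. We first find $\tau$ and $\omega$ such that $|\tau|\le\delta$ and every $j_a\tau+\omega-\theta\phi_a$ is within $\delta$ of an integer. We follow the Bohr–Jessen proof of Kronecker's theorem [15].

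The trigonometric polynomial $W(u)=\cos^{2H}(\pi u)$ has degree $H$, nonnegative coefficients, and mean at least $1/(2H+1)$. When the following integrand is expanded, only relations contribute, and each contributes a nonnegative term. Thus

$$
\int_0^1\!\!\int_0^1W(\tau)\prod_aW(j_a\tau+\omega-\theta\phi_a)\,d\tau\,d\omega\ge(2H+1)^{-s-1}.
$$

If no suitable pair existed, the integrand would be at most $\cos^{2H}(\pi\delta)\le e^{-1/\delta}$ everywhere. This is smaller than the right side, so the pair exists.

Put $g_\theta(t)=\sum_a\mathbf e(\theta\phi_a+j_at)p_{j_a}(t)$. Then

$$
|\mathbf e(\omega)g(t+\tau)-g_\theta(t)|\le4\pi\delta\sqrt{sd}\,\|g\|\le\eta .
$$

In the same way, $\mathbf e(\omega)\mathcal D_\phi g(t+\tau)$ is within $\eta$ of $\partial_\theta g_\theta(t)/(2\pi i)$. Replacing $t_i$ by $t_i+\tau$ changes any probability by at most $\delta/\Delta$. So, for every $\theta$, the probability in the lemma is at most

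$$
\delta/\Delta+\mathbb P\big(|g_\theta(t_i)|\le2\eta,\ |\partial_\theta g_\theta(t_i)|\ge\pi Y\eta\big).
$$

Now average over $\theta\in[0,Q]$, where $Q$ is a common denominator of the $\phi_a$. Fix $t_i$, and let $v(\theta)$ be the real or imaginary part of $g_\theta(t_i)$. It is a trigonometric polynomial of period $Q$ and degree at most $sQ$. Unless it is constant, it takes each value at most $2sQ$ times in a period. Hence

$$
\int_{\{|v|\le2\eta\}}|v'|\,d\theta\le8sQ\eta .
$$

The set where $|v|\le2\eta$ and $|v'|\ge2Y\eta$ thus has relative measure at most $4s/Y$. The two choices of $v$ cover the event, which completes the proof. ■

**Elimination.** Nazarov's proof of Fact 1 removes one frequency per differentiation. Here one step removes $h(X)$ classes.

Fix a type, a union $X_0$ of $\mu$ classes, and a class $Z\subset X_0$. While $X_r\ne Z$, the space $\{\phi|_{X_r}:\phi\in\Phi,\ \phi|_Z=0\}$ has dimension $h_r=h(X_r)\ge1$. Apply Fact 2 to its coordinate functionals. We obtain $h_r$ indices, in distinct classes other than $Z$, and a dual basis $(\lambda_a)$ bounded by $1$ on $X_r$.

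The vector $1-\sum_a\lambda_a$ is rational, so it extends to a rational $\phi^{(r)}\in\Phi$. It equals $1$ on $Z$, vanishes on the $h_r$ selected classes, and is bounded by $h_r+1\le s$ on $X_r$. Remove the selected classes to obtain $X_{r+1}$. Applying all the $\mathcal D_{\phi^{(r)}}$ in turn to a function carried by $X_0$ returns its component on $Z$.

The numbers $h_r$ are nonincreasing and sum to $\mu-1$. Group the steps with equal $\lfloor\log_2h_r\rfloor$ into *rounds*. There are at most $L$ rounds. If a round starts at the set $X$ and has $R$ steps, then

$$
\sum_{\rm rounds}R\le s,\qquad\sum_{\rm rounds}R\,h(X)\le2\mu.\tag{10}
$$

Let $\mathcal D$ be the composition of the operators in one round. Let $g$ be carried by $X$, with $\|g\|\le e^d$, and let $\eta\ge\eta_K$. Put $Y=e^{4d/R}$, and apply Lemma 7 at the first step $r$ of the round whose output has modulus at least $Y^r\eta$ at $t_i$. A union bound over $r$ gives

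$$
\mathbb P\big(|g(t_i)|\le\eta,\ |\mathcal Dg(t_i)|\ge e^{4d}\eta\big)\le9s^2e^{-4d/R}\le e^{-d/R}/(sd).\tag{11}
$$

This is (7) with $\sigma_i(g)=|\mathcal Dg(t_i)|$ and $\beta=d/R$.

*Lemma 8:* If $m\ge C_2s(\log s+\log q/d^2)$ for a large absolute constant $C_2$, then $\log\kappa_s(\Psi)\le Cd\log^2s$ with probability at least $1/2$.

*Proof:* Take $K=(L+3)^2$. For a class $\gamma$, write $B_\gamma=\{j_a:a\in\gamma\}$.

*Step 1: the good event.* A *datum* consists of a type, sets $X_0$ and $Z$, a round if there is one, a set $I_\gamma\subset\mathbb Z_d$ for each class, and a threshold $\eta_k$ with $1\le k\le K$. There are at most $e^{A_0}/4$ data, where $A_0=Cs^2Kd$. For each datum we apply Lemma 4 in two ways.

- For the round, use the space $\bigoplus_{\gamma\subset X}V_{B_\gamma,I_\gamma}$, estimate (11), and $A=A_0+h(X)\log(2q)$. Do this for each tuple counted in (9).
- For the class $Z$, use the space $V_{B_Z,I_Z}$, Lemma 5, and $A=A_0$. By (9), $B_Z$ is unique up to translation.

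Translating the frequencies does not affect which indices are misleading. So all these conclusions hold together, for all supports, with probability at least $1/2$. Assume that they do.

*Step 2: choice of a level.* Suppose that $f\in V_S$ has $\|f\|=1$ and $\|\Psi f\|_2\le\eta_{K+1}$. Write $f=\sum_\gamma F_\gamma$ according to the classes, and set

$$
\mu_k=\#\{\gamma:\|F_\gamma\|>\eta_k\},\qquad J_k=\max_\gamma|I(F_\gamma,\eta_k)| .
$$

Both sequences are nondecreasing, and $\mu_1\ge1$. Among any $\mu_k$ classes, one has at most $s/\mu_k$ elements. Lemma 3 therefore gives $J_{k+L}\ge d\mu_k/(2s)$.

It follows that $d/(2s)\le\mu_kJ_k\le sd$ for $k\ge L+1$. This product can more than double at most $\log_2(2s^2)\le L+1$ times. So there is $k\ge L+1$ such that $k'=k+L+3\le K$ and $\mu_{k'}J_{k'}\le2\mu_kJ_k$. With $\mu=\mu_{k'}$ and $J=J_{k'}$, we have

$$
J\le2J_k,\qquad J\ge d\mu_k/(2s)\ge d\mu/(4s).\tag{12}
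$$

*Step 3: elimination.* Let $X_0$ be the union of the $\mu$ classes with $\|F_\gamma\|>\eta_{k'}$. Choose a class $Z$ with $|I(F_Z,\eta_k)|=J_k$. Then $\|F_Z\|\ge\eta_k/\sqrt{sd}$, so $Z\subset X_0$.

Truncate each $F_\gamma$ with $\gamma\subset X_0$ at level $\eta_{k'}$, and let $\tilde f$ be the sum of these truncations. By (6), $\|f-\tilde f\|_\infty\le\eta_{k'-1}/2$. By Markov's inequality, $|f(t_i)|\le\eta_K$ for all but $Me^{-10d}$ indices. At the remaining indices, $|\tilde f(t_i)|\le\eta_{k+L+2}$.

Run the rounds on $\tilde f$, starting with the threshold $\eta_{k+L+2}$ and multiplying it by $e^{5d}$ after each round. Every operator acts as a scalar on each class. So every input has norm at most $2s^s\le e^d$ and lies in one of the spaces of Step 1, of dimension at most $sJ$.

If a remaining index is misleading in no round, then $|\tilde F_Z(t_i)|\le\eta_{k+2}$. On the other hand, $\alpha_n(\tilde F_Z)\ge\eta_{k+1}$ for $n\in I(F_Z,\eta_k)$. If such an index belongs to one of these bunches, it is therefore misleading for $\tilde F_Z$.

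*Step 4: counting.* These bunches contain $mJ_k\ge mJ/2$ samples. Step 1 and (10) give

$$
\frac{mJ}2\le(L+1)sJ+\frac{2\mu\log(2q)}d+\Big[\frac{5s^2K(A_0+3M)}d+Me^{-10d}\Big].
$$

By (12), the second term is at most $8sJ\log(2q)/d^2$. For large $C_2$, each of the first two terms is thus at most $mJ/8$.

The bracket is at most $C(s^4K^2+s^2Km)\le Cs^4m$. Since $J\ge d/(4s)\ge C_1s^5/4$, it is also at most $mJ/8$. This is a contradiction, so $\kappa_s(\Psi)\le1/\eta_{K+1}$. ■

*Theorem 3:* If $2\le s\le q$ and $d\ge\log\kappa\ge Cs^7$, then

$$
M^*(s,d,q;\kappa)\le Csd\Big(\log s+\log^4s\,\frac{\log q}{\log^2\kappa}\Big).\tag{13}
$$

This is within a factor $O(\log^4s)$ of the lower bound (4).

*Proof:* Put $d_0=\lfloor c\log\kappa/\log^2s\rfloor$, so that $C_1(2s)^6\le d_0\le\log\kappa\le d$. For small $c$, Lemma 8 with parameters $(2s,d_0,2q)$ gives amplification at most $\kappa$ with $m\le Cs(\log s+\log q/d_0^2)$. Lemma 2 with $T=1$ then gives at most $2md$ measurements, which is (13). The last claim follows from $\log q\le\log(q/s)+\log^2\kappa$. ■

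### E. Rows of the DFT matrix

*Theorem 4:* If $2\le s\le q$, $d\ge\log\kappa\ge Cs^7$ and $\kappa\le q$, then

$$
M^*_{\rm DFT}(s,d,q;\kappa)\le Cs^2d\Big(\log s+\log^4s\,\frac{\log q}{\log^2\kappa}\Big).
$$

*Proof:* Let $G$ be a sum of $s$ exponentials whose real frequencies lie in an interval of length $1-1/s$. We claim that

$$
|G(u)|\le(Cs)^s\max_{a=0,\dots,s-1}|G(a)|\qquad(0\le u\le1).\tag{14}
$$

Center the interval at zero. Then $G(u)=\sum_jc_jz_j^u$ for the principal branch, with $|z_j|=1$ and $|\arg z_j|\le\pi-\pi/s$. Let $\sum_{a<s}b_az^a$ interpolate $z^u$ at the $z_j$, so that $G(u)=\sum_ab_aG(a)$.

The boundary of $\{1/2\le|z|\le2,\ |\arg z|\le\pi-\pi/(2s)\}$ is at distance at least $1/s$ from the nodes. Cauchy's formula on this contour bounds the divided differences of $z^u$ by $Cs^s$. Newton's formula now gives $\sum_a|b_a|\le(Cs)^s$, which proves (14).

Take the pattern $\Psi$ from the proof of Theorem 3 for $(s,d,2q;\sqrt\kappa)$. Replace each $t_i$ by the grid points $t_{i,a}=(\lfloor qt_i\rfloor+a)/q$, $0\le a<s$, and call the result $\Psi'$.

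Let $f\in V_S$ have norm $1$, where $|S|=s$. Adding $q$ to elements of $S$ changes neither $\|f\|$ nor $\Psi'f$. By cutting at the largest cyclic gap, we may assume that $S\subset[0,2q)$ has diameter at most $q(1-1/s)$.

Apply (14) to $G(u)=\sum_j\mathbf e(j(t_{i,0}+u/q))p_j(t_i)$. This gives

$$
|f(t_i)|\le(Cs)^s\Big(\max_a|f(t_{i,a})|+\sum_j\int_{-s/q}^{s/q}|p_j'(t_i+v)|\,dv\Big).
$$

Take root mean squares over $i$, and use the last claim of Lemma 2 with $d_0\le\log\kappa$. We obtain

$$
\kappa^{-1/2}\le(Cs)^s\big(\sqrt s\,\|\Psi'f\|_2+4\pi s^{3/2}\sqrt{\log\kappa}/q\big).
$$

Since $q\ge\kappa$ and $\log\kappa\ge Cs^7$, this forces $\|\Psi'f\|_2\ge1/\kappa$. ■

## V. Comparisons

For a fixed number of active blocks, the upper and lower bounds meet.

*Corollary 2:* Fix $s\ge2$.

1. For all $q\ge2s$, $\kappa\ge2$ and $d\ge\log\kappa$, both $M^*$ and $M^*_{\rm DFT}$ equal $\Theta_s\big(d(1+\log q/\log^2\kappa)\big)$.
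2. Fix $\rho>1$. As $q\to\infty$ with $d\ge C_{s,\rho}\sqrt{\log q}$, the least value of $\log\kappa_s(\Psi)$ over Fourier measurement matrices with at most $\rho sd$ rows is $\Theta_{s,\rho}(\sqrt{\log q})$.

*Proof:* Both lower bounds follow from Theorem 1. For the upper bound in part 1, put $\kappa'=\min\{\kappa,q\}$. If $\log\kappa'\ge Cs^7$, apply Theorem 4 with $\kappa'$. Otherwise $\kappa$ or $q$ is bounded in terms of $s$, and (3) suffices. The upper bound in part 2 is Theorem 2. ■

*Remark 2:* Let $s$ and a large $\rho$ be fixed, and let $d\ge\log q$. With $\rho sd$ measurements there are three different behaviors as $q$ grows.

| Measurements | Noise amplification | Source |
|---|---|---|
| Gaussian | $O(1)$ | [2], [3] |
| Best Fourier pattern | $\exp(\Theta(\sqrt{\log q}))$ | Corollary 2 |
| Any multicoset pattern $\{n+u_a\}$ | at least $q^{\Omega(1)}$ | Corollary 1 |

Corollary 1 also shows that a pattern with integer period $d_0\mid d$ can reach the optimal order only if $d_0=\Omega(\sqrt{\log q})$. The pattern of Theorem 2 has a period of order $\sqrt{\log q}$.

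## VI. Conclusions

For fixed block sparsity and $d\ge\log\kappa$, formula (1) gives the order of the minimum number of Fourier measurements sought in [1]. At bounded noise amplification, no choice of frequencies avoids the factor $\log(q/s)$. For fixed $s$ and long blocks, a linear number of measurements is possible at amplification $\exp(\Theta(\sqrt{\log q}))$, and this is optimal.

The lower bound holds for every $s\ge2$, but our nearly matching upper bound needs $\log\kappa\ge Cs^7$. We do not know whether this condition, the factor $\log^4s$, or the additional factor $s$ on the DFT grid can be removed. Our recovery guarantees use least squares over all supports. With distinct DFT rows, Corollary 1 shows that group norm minimization cannot recover every block sparse signal from $O(sd)$ measurements as $q/s\to\infty$.
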